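\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ks}{\kappa_{\Sigma}^{c}}
\newcommand{\si}{\sigma_{\infty}}
\newcommand{\lip}[1]{\|#1\|}

\title{Concentration by Multi-step Ricci Curvature:\\ a Self-bounding Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Paulin's concentration inequalities for Markov chains with positive multi-step coarse Ricci curvature, with and without reversibility. The main difficulty in these results is that the variance of a step is bounded by a Lipschitz function of the state, rather than by a constant. We prove an inequality for all Lipschitz functions in terms of this variance bound, and then apply it to the variance bound itself. This removes the nonlinear recursion of Ollivier and Paulin, and gives the same or better constants. The argument extends to MCMC empirical averages.
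\end{abstract}

\noindent\textbf{AMS subject classifications:} 60E15, 60J05, 60J10.\\
\textbf{Keywords:} coarse Ricci curvature, concentration inequality, self-bounding.

\section{Introduction}
A Markov kernel $P$ on a metric space $(\Omega,d)$ has $k$-step coarse Ricci curvature $\kappa_k$ if $1-\kappa_k$ is the best constant in
\[W_1(P_x^k,P_y^k)\le(1-\kappa_k)\,d(x,y),\qquad x,y\in\Omega,\]
where $W_1$ is the Wasserstein distance. When $\kappa_1>0$, Theorem 33 of \citet{Oll} shows that Lipschitz functions concentrate under the stationary distribution $\pi$. The main result of \citet{Pau} is that $\kappa_K>0$ for a single $K$ suffices. It comes in three forms: Theorem 3.15 of that paper treats reversible chains, and Theorems 3.16 and 3.17 treat general chains with bounded granularity. We prove all three.

Short proofs are known if one only uses the worst-case variance of a step. The harder statements bound this variance by a Lipschitz function $S$, and have Gaussian tails governed by the \emph{mean} of $S$. Without reversibility, Ollivier and Paulin obtain such bounds by iterating a nonlinear map of the form
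\[f_{k+1}=Pf_k+\psi(\|f_k\|_{\mathrm{Lip}})\,S.\]
Each step creates a new multiple of $S$, which affects all later steps. In the multi-step setting this leads to a quadratic convolution inequality for $\|f_k\|_{\mathrm{Lip}}$, which Paulin solves with an a priori estimate and two auxiliary majorising sequences.

Our proof does not use this iteration. Let $\Lambda(g)$ be the logarithm of the centred exponential moment of $g$ under $\pi$. The Cauchy--Schwarz and Jensen inequalities give
\[2\Lambda(g)\le \pi(h)+\Lambda(h)\quad\text{for every $r$-Lipschitz $g$},\]
where $r$ is small and $h$ is a fixed multiple of $r^2S$. For small $r$, the function $h$ is itself $r$-Lipschitz. The choice $g=h$ shows that $\Lambda(h)\le\pi(h)$, and therefore $\Lambda(g)\le\pi(h)$, which is the theorem.

For reversible chains, Paulin uses two concentration theorems of \citet{Cha}: one to get a Gaussian bound, and another to turn the Gaussian bound for the variance function into a Bernstein bound. We substitute the variance function into a single covariance inequality instead. The result is one bound that implies both of Paulin's, and it does not need the mean square jump length to be bounded.

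Section \ref{SecPre} fixes the notation, Section \ref{SecRes} states the theorems, and Section \ref{SecApp} tests the constants on an example. The proofs are in Section \ref{SecProofs}. Sections \ref{SecMCMC} and \ref{SecProofMCMC}, on empirical averages, are an extension that the main proof does not use.

Several ingredients come from earlier work. Doob martingales were applied to contracting chains by \citet{Luc} and \citet{BBL}, and our one-step estimate is the variant of Lemma 38 of \citet{Oll} used by Paulin. Short proofs of Gaussian concentration under positive curvature were given by \citet{DGW}, \citet{ELL} and \citet{FS}. These martingale and transport arguments use a uniform bound on the steps, on the whole space or on a good subset, so they do not give the bounds in terms of $\pi(S)$. For constant variance bounds our arguments reduce to known ones. In particular, the antisymmetric function and the symmetrisation in Section \ref{SecProofRev} are due to \citet{Cha}; see also Lemma 5.1 of \citet{FS}. Removing a compensator by Cauchy--Schwarz is a classical device, familiar from the Novikov and Kazamaki criteria. Bounds on exponential moments by those of a variance proxy appear in \citet{BG} and \citet{BLM}. Self-bounding arguments are used in the latter paper, in \citet{Cha}, and, for the variance proxy of a function of independent variables, in \citet{Mau}. Our contribution is the observation that for contracting chains the Lipschitz condition on the variance bound already closes such an inequality, in one step.

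\section{Preliminaries}\label{SecPre}
Let $(\Omega,d)$ be a Polish metric space with at least two points, and let $P$ be a Markov kernel on it with stationary distribution $\pi$. We write $P_x^k$ for the law after $k$ steps from $x$, $\pi(g)$ for $\int g\,\dd\pi$, and $\lip{g}$ for the Lipschitz coefficient of $g$. We set
\[\Lambda(g):=\log\pi\big(\e^{g-\pi(g)}\big).\]

\subsection{Ricci curvature}
For $x\ne y$, let $1-\kappa_k(x,y):=W_1(P_x^k,P_y^k)/d(x,y)$, and let $\kappa_k(x,x):=1$. Put $\kappa_k:=\inf_{x,y}\kappa_k(x,y)$ and $a_k:=1-\kappa_k$, and define
\[\ks(x,y):=\sum_{k\ge0}(1-\kappa_k(x,y)),\quad \ks:=\sum_{k\ge0}a_k,\quad A:=\sum_{k\ge0}a_k^2,\quad M:=\sup_{k\ge0}a_k.\]

\begin{assumption}
$J(x):=\int d(x,y)P_x(\dd y)$ is finite for every $x$, $\kappa_1>-\infty$, and $\kappa_K>0$ for some integer $K\ge1$.
\end{assumption}

This is assumed throughout. The first condition is Paulin's standing assumption, and the other two are necessary for the constants in his theorems to be finite. For Lipschitz $g$ we have
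\begin{equation}\label{contr}
|P^kg(x)-P^kg(y)|\le\lip{g}(1-\kappa_k(x,y))d(x,y)\le a_k\lip{g}d(x,y).
\end{equation}
By Kantorovich duality, $a_k$ is the norm of $P^k$ for the Lipschitz seminorm, so $a_{k+l}\le a_ka_l$. Hence
\begin{equation}\label{sums}
a_k\le M(1-\kappa_K)^{\lfloor k/K\rfloor},\qquad \ks\le\frac{\sum_{i<K}a_i}{\kappa_K}\le\frac{MK}{\kappa_K},\qquad A\le\frac{M^2K}{\kappa_K}.
\end{equation}

We recall why $E(x):=\int d(x,y)\pi(\dd y)$ is finite. For bounded Lipschitz $g$, dominated convergence gives $P^kg(x)-\pi(g)=\int(P^kg(x)-P^kg(y))\pi(\dd y)\to0$. Since $|P^kg(x)-P^{k+1}g(x)|\le a_k\lip{g}J(x)$, it follows that $|g(x)-\pi(g)|\le\ks\lip{g}J(x)$. Truncations of $d(x,\cdot)$ now give $E(x)\le\ks J(x)$. Thus all Lipschitz functions $g$, including $E$, are $\pi$-integrable, and by \eqref{contr},
\begin{equation}\label{conv}
|P^kg(x)-\pi(g)|\le a_k\lip{g}E(x).
\end{equation}

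\subsection{Step sizes and tail bounds}
The maximal mean square jump length and the granularity are given by
\[\hat\sigma_{\max}^2:=\sup_x\int d(x,y)^2P_x(\dd y),\qquad \si:=\tfrac12\sup_x\operatorname{diam}\operatorname{Supp}P_x.\]
The \emph{local variance} is
\[v(x):=\sup\{\operatorname{Var}_{P_x}(g): g\text{ is 1-Lipschitz on }\operatorname{Supp}P_x\}.\]
This is the quantity written $\sigma^2(x)/n(x)$ in \citet{Pau}, where $n(x)$ is the local dimension. A variable with values in an interval of length $2\si$ has variance at most $\si^2$, so $S_{\max}:=\sup_xv(x)\le\si^2$.

We call a random variable $Y$ \emph{$(D,\lambda_*)$-concentrated} if $\log\E\e^{\lambda(Y-\E Y)}\le D\lambda^2/4$ for $|\lambda|\le\lambda_*$. This property persists if $D$ is increased or $\lambda_*$ is decreased. With $t_*:=D\lambda_*/2$, Markov's inequality at $\lambda=\min(2t/D,\lambda_*)$ gives
\begin{equation}\label{tails}
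\PP(|Y-\E Y|\ge t)\le\begin{cases}2\exp(-t^2/D),&0\le t\le t_*,\\ 2\exp(-t_*^2/D-\lambda_*(t-t_*)),&t>t_*.\end{cases}
\end{equation}
We read $1/0$ as $\infty$. If $D=0$, then $Y$ is almost surely constant.

\section{Results}\label{SecRes}
\subsection{Concentration bounds}
In this subsection $X\sim\pi$. We begin with the reversible case.

\begin{thm}[Reversible chains]\label{thmrev}
Let $P$ be reversible, and let $V$ be a Lipschitz function such that
\[\int\ks(x,y)d(x,y)^2P_x(\dd y)\le V(x)\quad\text{for all }x\in\Omega.\]
Then for every 1-Lipschitz $f$ and every $t>0$,
\begin{equation}\label{rev}
\PP(|f(X)-\pi(f)|\ge t)\le2\exp\left(-\frac{t^2}{\pi(V)+\lip{V}t}\right).
\end{equation}
\end{thm}

\begin{remark}\label{remrev}
Let $C:=\ks\hat\sigma_{\max}^2$. Theorem 3.15 of \citet{Pau} asserts \eqref{rev} with each of the two denominators
\[C\qquad\text{and}\qquad4\pi(V)+\lip{V}\sqrt{2C/\pi(V)}\;t.\]
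(The coefficient of $t$ is his $4L^{-1/2}$.) The first bound is the case $V\equiv C$ of \eqref{rev}. The second follows from the first if $C\le4\pi(V)$, and from \eqref{rev} otherwise.
\end{remark}

The next theorem replaces reversibility by finite granularity.

\begin{thm}[General chains]\label{thmgen}
Suppose that $\si<\infty$, and let $f$ be Lipschitz.
\begin{enumerate}
\item[(a)] $f(X)$ is $(D,\lambda_*)$-concentrated with
\[D=2\lip{f}^2S_{\max}\sum_{k\ge0}a_k^2\exp\big(\tfrac23a_k\lip{f}\big),\qquad\lambda_*=\frac1{3\si}.\]
\item[(b)] If $S$ is Lipschitz and $v\le S$, then $f(X)$ is $(D,\lambda_*)$-concentrated with
\[D=16A\lip{f}^2\pi(S),\qquad\lambda_*=\frac1{\lip{f}}\min\left(\frac1{6M\si},\frac1{4A\lip{S}}\right).\]
\end{enumerate}
\end{thm}

\begin{remark}
By \eqref{tails}, part (a) is Theorem 3.16 of \citet{Pau}. By \eqref{sums}, part (b) remains true with
\[D=\frac{16M^2K\lip{f}^2\pi(S)}{\kappa_K-\kappa_K^2/4},\qquad\lambda_*=\frac1{\lip{f}}\min\left(\frac1{6M\si},\frac{\kappa_K}{4KM^2\lip{S}}\right).\]
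Then \eqref{tails} is his Theorem 3.17 (the $t_{\max}$ in his (3.14) is a misprint for $t'_{\max}$). His bounds involving $\si$, $\lip{S}$ or $\lip{V}$ are trivial when that quantity is infinite.
\end{remark}

\subsection{MCMC empirical averages}\label{SecMCMC}
As in \citet{JO}, we start the chain at a point $X_0=x$. Fix integers $0\le t_0<N$, and put $T:=N-t_0$ and $Z:=T^{-1}\sum_{i=t_0+1}^Nf(X_i)$.

\begin{thm}[Empirical averages]\label{thmmcmc}
Suppose that $\si<\infty$ and $\lip{f}\le1$, and let $c:=2MK/\kappa_K$.
\begin{enumerate}
\item[(a)] $Z$ is $(D,\lambda_*)$-concentrated with $D=2\e^{1/6}S_{\max}(\ks)^2/T$ and $\lambda_*=T/(6c\si)$.
\item[(b)] If $S$ is Lipschitz and $v\le S$, then $Z$ is $(D,\lambda_*)$-concentrated with $\lambda_*=T/\max(6c\si,4c^2\lip{S})$ and
\[D=\frac{16c^2}{T^2}\left[\Big(T+\mathbf{1}_{\{t_0>0\}}\frac{2K}{\kappa_K}\Big)\pi(S)+c\Big(1-\frac{\kappa_K}2\Big)^{\lfloor t_0/K\rfloor}\lip{S}E(x)\right].\]
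\end{enumerate}
\end{thm}

\begin{remark}
These values of $D$ and $\lambda_*$ are at least as good as those in Theorems 3.22 and 3.23 of \citet{Pau}; for (a), note that $(\ks)^2\le K\kappa_K^{-2}\sum_{i<K}a_i^2$. Those two theorems are printed with an arbitrary law for $X_1$ and with centring at $\pi(f)$. We do not claim that form, since it is false. Indeed, on $\R$, let every $P_x$ be uniform on $\{-1,1\}$, let $X_1$ be uniform on $\{-R,R\}$, and take $f(x)=x$, $S\equiv1$, $N=1$, $t_0=0$. Then $|Z-\pi(f)|=R$, while the printed bounds do not depend on $R$.
\end{remark}

\section{An application}\label{SecApp}
Consider $\{0,1\}^N$ with the Hamming distance, and the reversible chain that resamples a uniformly chosen coordinate from the Bernoulli$(p)$ law, where $0<p\le1/2$. Giving two copies the same updates shows that $a_k\le(1-1/N)^k$, and the function $\sum_ix_i$ shows equality. Thus $\ks=N$, and we can take $V(x)=Np+(1-2p)\sum_ix_i$. For 1-Lipschitz $f$, Theorem \ref{thmrev} gives
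\[\PP(|f(X)-\pi(f)|\ge t)\le2\exp\left(-\frac{t^2}{2Np(1-p)+(1-2p)t}\right).\]
By the central limit theorem for $\sum_ix_i$, the coefficient of $\pi(V)$ in \eqref{rev} is optimal. In comparison, the second denominator in Remark \ref{remrev} equals $8Np(1-p)+(1-2p)t/\sqrt p$.

\section{Proofs of concentration results}\label{SecProofs}
\subsection{Concentration for reversible chains}\label{SecProofRev}
\begin{proof}[Proof of Theorem \ref{thmrev}]
Let $(X,Y)$ have the symmetric law $\pi(\dd x)P_x(\dd y)$. For Lipschitz $g$, consider the antisymmetric function $G(x,y):=\sum_{k\ge0}(P^kg(x)-P^kg(y))$. By \eqref{contr}, \eqref{conv} and telescoping,
\[|G(x,y)|\le\lip{g}\ks(x,y)d(x,y),\qquad\int G(x,y)P_x(\dd y)=g(x)-\pi(g).\]
Moreover, $G(X,Y)$ is integrable, because $\pi$ has a finite first moment.

Suppose first that $f$ is bounded. Let $0\le\lambda<2/\lip{V}$ and $\rho:=\e^{\lambda f}/\pi(\e^{\lambda f})$. By symmetry and the inequality $|\e^a-\e^b|\le|a-b|(\e^a+\e^b)/2$,
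\begin{align}
\pi(g\rho)-\pi(g)&=\E[G(X,Y)\rho(X)]=\tfrac12\E[G(X,Y)(\rho(X)-\rho(Y))]\nonumber\\
&\le\tfrac14\lambda\lip{g}\,\E[\ks(X,Y)d(X,Y)^2(\rho(X)+\rho(Y))]\nonumber\\
&\le\tfrac12\lambda\lip{g}\,\pi(V\rho).\label{cov}
\end{align}
Taking $g=V$ in \eqref{cov} gives $\pi(V\rho)\le2\pi(V)/(2-\lambda\lip{V})$. Taking $g=f$ then gives
\[\frac{\dd}{\dd\lambda}\Lambda(\lambda f)=\pi(f\rho)-\pi(f)\le\frac{\lambda\pi(V)}{2-\lambda\lip{V}},\qquad\text{so}\qquad\Lambda(\lambda f)\le\frac{\lambda^2\pi(V)}{2(2-\lambda\lip{V})}.\]
The last bound extends to unbounded $f$ by applying it to $\max(-R,\min(f,R))$ and using Fatou's lemma as $R\to\infty$.

We may assume that $\pi(V)>0$, by adding an arbitrarily small constant to $V$. For $\lambda=2t/(\pi(V)+\lip{V}t)$ the bound reads $\Lambda(\lambda f)\le\lambda t/2$. Markov's inequality for $f$ and $-f$ yields \eqref{rev}.
\end{proof}

\subsection{Concentration without reversibility}
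Let $\varphi(s):=\frac12s^2\e^{2\si s}$ for $s\ge0$. Since $\e^{2/3}<2$, we have
\begin{equation}\label{phi}
\varphi(s)\le s^2\quad\text{whenever }3\si s\le1.
\end{equation}
If $\lip{g}\le s$, then under $P_x$ the variable $g-Pg(x)$ is centred, is at most $b:=2\si s$, and has variance at most $s^2v(x)$. Taylor's bound $\e^y\le1+y+\frac12\e^by^2$ for $y\le b$ therefore gives
\begin{equation}\label{onestep}
\int\e^{g(y)-Pg(x)}P_x(\dd y)\le\e^{\varphi(s)v(x)}.
\end{equation}
Let $(X_i)_{i\le0}$ be a stationary chain with kernel $P$. The next lemma is the usual exponential supermartingale bound.

\begin{lemma}\label{lemmart}
If $S\ge v$ is bounded and measurable, and $\lip{g}\le s$, then
\[\E\exp\Big(g(X_0)-\pi(g)-\sum_{k\ge0}\varphi(a_ks)S(X_{-k-1})\Big)\le1.\]
\end{lemma}
\begin{proof}
By \eqref{onestep} applied to $P^kg$, the variable
\[\exp\big(P^kg(X_{-k})-P^{k+1}g(X_{-k-1})-\varphi(a_ks)S(X_{-k-1})\big)\]
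has conditional mean at most $1$ given $(X_i)_{i<-k}$. So the product of these variables over $0\le k<m$ has mean at most $1$. The terms involving $g$ telescope to $g(X_0)-P^mg(X_{-m})$. By \eqref{conv}, $P^mg(X_{-m})\to\pi(g)$ in $L^1$, and we conclude by Fatou's lemma along an almost surely convergent subsequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmgen}]
Part (a) is Lemma \ref{lemmart} with $S\equiv S_{\max}$, $g=\lambda f$ and $s=|\lambda|\lip{f}$.

For (b), we may assume that $S$ is bounded. Indeed, $\min(S,\si^2)$ still dominates $v$, and neither its mean nor its Lipschitz coefficient exceeds that of $S$. Fix $r\ge0$ with $6M\si r\le1$ and $4A\lip{S}r\le1$, and set
\[h:=4Ar^2S,\qquad H:=\sum_{k\ge0}\frac{a_k^2}{A}\,h(X_{-k-1}).\]
The weights $a_k^2/A$ sum to $1$, so $\E\e^H\le\pi(\e^h)$ by Jensen's inequality and stationarity. If $\lip{g}\le r$, then Lemma \ref{lemmart} for $2g$, together with \eqref{phi}, gives $\E\e^{2(g(X_0)-\pi(g))-H}\le1$. By Cauchy--Schwarz,
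\[\e^{2\Lambda(g)}\le\E\e^{2(g(X_0)-\pi(g))-H}\cdot\E\e^H\le\pi(\e^h),\]
that is,
\begin{equation}\label{key}
2\Lambda(g)\le\pi(h)+\Lambda(h)\quad\text{whenever }\lip{g}\le r.
\end{equation}
Now $h$ is bounded and $\lip{h}=4Ar^2\lip{S}\le r$. Taking $g=h$ in \eqref{key} gives $\Lambda(h)\le\pi(h)$. Hence $\Lambda(g)\le\pi(h)=4Ar^2\pi(S)$ whenever $\lip{g}\le r$. The choice $g=\lambda f$, $r=|\lambda|\lip{f}$ proves (b).
\end{proof}

\subsection{Concentration for MCMC empirical averages}\label{SecProofMCMC}
\begin{proof}[Proof of Theorem \ref{thmmcmc}]
Given weights $w_0,\dots,w_N\ge0$, call $F=\sum_{i=0}^Ng_i(X_i)$ \emph{admissible} if $\lip{g_i}\le w_i$ for all $i$. For such $F$, the function $h_j:=\sum_{i=j}^NP^{i-j}g_i$ has Lipschitz coefficient at most $u_j:=\sum_{i=j}^Na_{i-j}w_i$, and
\[F-\E F=\sum_{j=1}^N\big(h_j(X_j)-Ph_j(X_{j-1})\big).\]
This sum is bounded, so $\Psi(F):=\log\E\e^{F-\E F}$ is finite. Successive conditioning and \eqref{onestep} give
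\begin{equation}\label{path}
\E\exp\Big(F-\E F-\sum_{j=1}^N\varphi(u_j)S(X_{j-1})\Big)\le1
\end{equation}
for any measurable $S\ge v$. Let $|\lambda|\le\lambda_*$ and $\varepsilon:=|\lambda|/T$. For both choices of weights below, $\lambda Z$ is admissible.

For (a), take $w_i=\varepsilon\mathbf{1}_{\{i>t_0\}}$ and $S\equiv S_{\max}$. Then $u_j\le\ks\varepsilon\le1/(12\si)$ and $\sum_ju_j\le\ks T\varepsilon$. So $\sum_j\varphi(u_j)\le\frac12\e^{1/6}(\ks)^2T\varepsilon^2$, and \eqref{path} gives the claim.

For (b), put $\theta:=1-\kappa_K/2$ and take the nondecreasing weights $w_i=\varepsilon\theta^{\lfloor(t_0-i)_+/K\rfloor}$. Since $w_{i+1+k}\le w_i\theta^{-\lfloor k/K\rfloor-1}$, \eqref{sums} gives
\[u_{i+1}\le w_i\,MK\sum_{m\ge0}(1-\kappa_K)^m\theta^{-m-1}=cw_i.\]
Let $H:=4c^2\sum_{i<N}w_i^2S(X_i)$. As $6c\si\varepsilon\le1$, we can use \eqref{phi} in \eqref{path}, applied to $2F$ with doubled weights. Cauchy--Schwarz then gives $2\Psi(F)\le\E H+\Psi(H)$ for every admissible $F$. As $4c^2\lip{S}\varepsilon\le1$, the sum $H$ is itself admissible. Thus $\Psi(H)\le\E H$, and by \eqref{conv},
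\[\Psi(\lambda Z)\le\E H\le4c^2\sum_{i<N}w_i^2\big(\pi(S)+a_i\lip{S}E(x)\big).\]
The stated value of $D$ follows from
\[\sum_{i<N}w_i^2\le\varepsilon^2\Big(T+\mathbf{1}_{\{t_0>0\}}\frac K{1-\theta}\Big),\qquad\sum_{i<N}a_iw_i^2\le\varepsilon u_1\le c\varepsilon^2\theta^{\lfloor t_0/K\rfloor}.\qedhere\]
\end{proof}

\end{document}
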